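\documentclass[11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}'}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\Db}{\mathbf{D}}
\newcommand{\Fb}{\mathbf{F}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Popt}{\mathrm{P}^\star}
\newcommand{\ip}[2]{\langle #1 \,|\, #2\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bfseries A Shuffled Recursive Frank-Wolfe Algorithm for\\ Estimators That Converge Only on Average}
\author{Claude}
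\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convex minimization when the domain and the objective function are known only through sequences of estimators. Kaiser and Sutter proved that a recursive Frank-Wolfe algorithm has error $\mathcal O(n^{-r})$ if every estimator is accurate to this order, in Hausdorff distance and in the uniform norm of the gradient. We show that the same rate can be reached, with the same number of oracle calls, when the estimators do not converge at all. It suffices that Minkowski averages of the domain estimators are accurate at one point and in one direction, and that averages of the objective estimators are accurate in value, subject to a weak smoothness condition. The rate holds with high probability for all iterations at once if $r<1$, and in expectation for smooth objectives if $r=1$. It is optimal. The essential change to the algorithm is to process the estimators in random order. In their order of arrival, the worst-case exponent is exactly $r/2$, already in the plane.

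\medskip\noindent
\textbf{Keywords.} Frank-Wolfe Algorithm $\cdot$ Data-Driven Optimization $\cdot$ Minkowski Averages $\cdot$ Random Shuffling $\cdot$ Convergence Analysis
\end{abstract}

\section{Introduction}

The Frank-Wolfe algorithm \cite{FW,Jaggi} solves constrained convex problems while accessing the feasible set only through a linear minimization oracle (LMO). This makes it attractive when the feasible set is built from data. We consider the problem
\begin{equation}\label{P}
\text{minimize } f(x) \text{ subject to } x\in D, \tag{P}
\end{equation}
with optimal value $\Popt$. Here $D\subseteq E$ are nonempty compact convex subsets of a finite-dimensional Hilbert space $H$, and $f$ is convex and continuously differentiable on $E$. We write $\Delta$ for the diameter of $E$ and $L=\max_E\nm{\nabla f}$.

Kaiser and Sutter \cite{KS} treat the case in which only estimators $D_n\subseteq E$ and $f_n$ are available. They analyze the recursion
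\begin{equation}\label{KSalg}
s_{n+1}\in\argmin\{\ip{s}{\nabla f_{n+1}(x_n)}: s\in D_{n+1}\},\qquad x_{n+1}=x_n+\lambda_n(s_{n+1}-x_n),\qquad \lambda_n=\frac{2}{n+2}.
\end{equation}
Their main result \cite[Theorem 2]{KS} concerns objectives with a finite curvature constant. It assumes that, with high probability and for all $n$,
\begin{equation}\label{KShyp}
d_H(D_{n+1},D)\le c_1\lambda_n^{r_1}+\eta_1\qquad\text{and}\qquad \max_E\nm{\nabla f_{n+1}-\nabla f}\le c_2\lambda_n^{r_2}+\eta_2,
\end{equation}
where $r_1,r_2\in(0,1]$. With $r=\min\{r_1,r_2\}$, it concludes that on the same event
\begin{equation}\label{KSbound}
-A\lambda_n^{r_1}-\eta_1L\le f(x_n)-\Popt\le B\lambda_n^r+\eta_1L+2\eta_2\Delta\qquad\text{for all } n\in\NN.
\end{equation}

No algorithm has a better exponent under \eqref{KShyp} alone (Remark~\ref{rem:minimax}). The room for improvement lies in the hypothesis, which charges every estimator its worst error anywhere. Errors cannot cancel over time, errors far from the solution count in full, and gradients must be estimated as accurately as the optimal value. We show that none of these three requirements is needed.

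\paragraph{Our Setting.}
For $j\in\NN_0$ we define the block $I_j=\{2^j,\dots,2^{j+1}-1\}$ and the averages
\[
\bar D_j=2^{-j}\sum_{i\in I_j}D_i,\qquad \bar f_j=2^{-j}\sum_{i\in I_j}f_i,
\]
where sets are added in the Minkowski sense. Our aim is to require accuracy of these averages only. One could feed averages into \eqref{KSalg}, but an oracle call on an average of $m$ estimators costs $m$ ordinary calls. With $n$ calls in total this gives a bound of order $m^{-r}+m/n$, which is $n^{-r/(1+r)}$ at best. The following algorithm calls the LMO of each estimator exactly once.

\begin{algorithm}[Shuffled Recursive Frank-Wolfe Algorithm]\label{alg:fw}
Choose $z_{-1}=x_0\in E$. For each $j\in\NN_0$, set $m=2^j$ and run the following epoch.
\begin{enumerate}
\item Draw a uniformly random ordering $\pi_0,\dots,\pi_{m-1}$ of $I_j$ and set $w_0=z_{j-1}$.
\item For $k=0,\dots,m-1$, compute
\[
s_k\in\argmin\{\ip{s}{\nabla f_{\pi_k}(w_k)}: s\in D_{\pi_k}\},\qquad w_{k+1}=w_k+\frac{s_k-w_k}{m/4+k+1}.
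\]
\item Set $z_j=w_m$.
\end{enumerate}
\end{algorithm}

Epoch $j$ is executed during the $2m$ time steps $n\in I_{j+1}$, when its estimators have already arrived. We report $x_n=z_j$ for $n\in I_{j+2}$, and $x_n=x_0$ for $n\le3$. As in \eqref{KSalg}, each time step uses at most one LMO call and one gradient evaluation. There are no projections and no parameters to tune.

\paragraph{Contributions.}
\begin{itemize}
\item Theorem~\ref{thm:fw} obtains the rate \eqref{KSbound} for Algorithm~\ref{alg:fw} when the Hausdorff condition in \eqref{KShyp} is replaced by two scalar conditions on $\bar D_j$. Under \eqref{KShyp} itself it recovers \eqref{KSbound} in full, with $\eta_2\Delta$ in place of $2\eta_2\Delta$.
\item Theorem~\ref{thm:pd} also replaces the gradient condition by a condition on the values of $\bar f_j$, together with a weak smoothness requirement. It uses a primal-dual epoch with the same oracle budget. For $r<1/2$, bounded gradients can take the place of smoothness.
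\item Theorem~\ref{thm:order} shows that the algorithm has to be changed. If the running averages of the domains converge at rate $n^{-r}$, the worst-case error of \eqref{KSalg} is of exact order $n^{-r/2}$.
\item In four examples the new results give polynomially better rates than \eqref{KSbound} for the same estimators. In one of them \eqref{KSbound} gives no convergence and we obtain $\mathcal O(1/n)$.
\end{itemize}
Our algorithms are randomized and keep the estimators of the latest blocks in memory. Under the weaker hypotheses, the limiting error carries a factor $1+\theta$ with $\theta>0$ arbitrary, and the endpoint $r=1$ is obtained in expectation only. The primal-dual epoch may evaluate gradients outside the convex hull of the domain estimators.

\paragraph{Related Work.}
Frank-Wolfe methods with inexact oracles on a fixed domain are analyzed in \cite{Jaggi,FG,Hu}. As in \cite{KS}, the error of each oracle call is bounded separately. For errors at the level of function values, in the model of \cite{DGN}, the bound of Freund and Grigas \cite{FG} accumulates the oracle error over the iterations. No such accumulation occurs in Theorem~\ref{thm:pd}.

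A fixed Minkowski average can be handled by block-coordinate Frank-Wolfe methods \cite{LJSP}, which revisit the summands; see \cite{DPOSB} for a recent combination with a stochastic dual method. Closest to our use of shuffling is the work of Agrawal and Devanur \cite{AD}. They choose one point from each of $m$ sets arriving in random order and optimize a known Lipschitz function of the mean to accuracy $\mathcal O(m^{-1/2})$. They also derive faster rates, with logarithmic factors, under smoothness. We take from them the comparison with an offline selection and the estimate of its drift under sampling without replacement.

The primal-dual epoch uses the splitting of Asgari and Neely \cite{AN}, who obtain $\mathcal O(n^{-1/2})$ for a nonsmooth objective on a known domain, and the gradient estimator of Johnson and Zhang \cite{JZ}. Warm starts along growing samples appear in \cite{DLH}. Our contribution is the analysis showing that one shuffled pass loses nothing against the accuracy of the averages, up to order $1/n$, without any independence among the estimators.

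\paragraph{Structure.}
Section~\ref{sec:form} sets up the stochastic model. Section~\ref{sec:fw} analyzes Algorithm~\ref{alg:fw}, and Section~\ref{sec:pd} extends the result to averaged objectives. Section~\ref{sec:ex} contains lower bounds and examples. Two technical proofs are deferred to the appendix.

\paragraph{Notation.}
We write $d_H$ for the Hausdorff distance, $h(x,Y)$ for the distance from a point to a set, and $\BB(x,\rho)$ for a closed ball. The linearization remainder of a differentiable function $\varphi$ is
\[
R_\varphi(x,y)=\varphi(x)-\varphi(y)-\ip{x-y}{\nabla\varphi(y)}.
\]
The curvature constant $C\in[0,\infty]$ is the least number with $R_f(x+\lambda(s-x),x)\le C\lambda^2/2$ for all $x,s\in E$ and $\lambda\in(0,1]$. We call $\varphi$ \emph{globally $L_\nabla$-smooth} if it is convex on $H$ with $L_\nabla$-Lipschitz gradient. In that case \cite[Theorem 2.1.5]{Nes},
\begin{equation}\label{coco}
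\nm{\nabla\varphi(x)-\nabla\varphi(y)}^2\le 2L_\nabla R_\varphi(x,y)\qquad\text{for all } x,y\in H.
\end{equation}
We fix a solution $x^\star$ of \eqref{P} and put $g^\star=\nabla f(x^\star)$ and $e(x)=f(x)-\Popt$. Note that $|e|\le L\Delta$ on $E$.

\section{Stochastic Formulation and Assumptions}\label{sec:form}

\subsection{Approximation Processes}

Following \cite{KS}, the estimators are realizations of a process $\Db$ of nonempty compact convex sets and a process $\Fb$ of convex $C^1$ functions on $E$. Their joint law is arbitrary. We assume that $f$ is not constant and, after passing to its affine hull, that $E$ has interior points. Ties in the LMO are broken by a fixed measurable rule, so the reported points form a process $\Xb$. The random draws of the algorithms are independent of each other and of $(\Db,\Fb)$. We write $\EE$ for the expectation over these draws with the estimators held fixed.

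\begin{definition}[Local Domain Errors]
For $\bar D_j\subseteq E$, the \emph{inner} and the \emph{outer error} of block $j$ are
\[
a_j=\min\{e(x):x\in\bar D_j\}\qquad\text{and}\qquad b_j=\max\{\ip{x^\star-s}{g^\star}:s\in\bar D_j\}.
\]
\end{definition}

The inner error is small if $\bar D_j$ comes close to the single point $x^\star$. The outer error involves the support function of $\bar D_j$ in a single direction. Since $x^\star$ minimizes $\ip{\cdot}{g^\star}$ over the convex set $D$, we have
\begin{equation}\label{compare}
a_j\le L\,h(x^\star,\bar D_j),\qquad \max\{a_j,b_j\}\le L\,d_H(\bar D_j,D)\le L\,2^{-j}\sum_{i\in I_j}d_H(D_i,D).
\end{equation}

\subsection{Accuracy Assumptions}

Fix $\gamma_1,\gamma_2>0$, $\tau_1,\tau_2\ge0$ and $r_1,r_2\in(0,1]$. We set $r=\min\{r_1,r_2\}$ and define the tolerances
\[
\kappa_j=\gamma_12^{-jr_1}+\tau_1,\qquad \nu_j=\gamma_22^{-jr_2}+\tau_2,\qquad \xi_j=\kappa_j+\nu_j.
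\]
With $\xi_{-1}=\xi_0$, they satisfy
\begin{equation}\label{xi}
\xi_{j-1}\le2\xi_j\qquad\text{and}\qquad \xi_j\ge\min\{\gamma_1,\gamma_2\}\,2^{-jr}.
\end{equation}

\begin{assumption}\label{ass:dom}
With probability at least $1-\beta_1$, all $\Db_n$ lie in $E$ and $\max\{a_j,b_j\}\le\kappa_j$ for all $j\in\NN_0$.
\end{assumption}

\begin{assumption}\label{ass:grad}
We have $C<\infty$ and, with probability at least $1-\beta_2$, $\Delta\max_E\nm{\nabla\Fb_i-\nabla f}\le\nu_j$ for all $j\in\NN_0$ and $i\in I_j$.
\end{assumption}

\begin{remark}
For $i\in I_j$ we have $\lambda_{i-1}\le2^{1-j}$. By \eqref{compare}, the hypotheses of \cite[Theorem 2]{KS} therefore imply both assumptions, with
\[
\gamma_1=2c_1L,\qquad \tau_1=\eta_1L,\qquad \gamma_2=2c_2\Delta,\qquad \tau_2=\eta_2\Delta.
\]
Our $\beta_1$ includes the probability, called $\varepsilon$ in \cite{KS}, that some $\Db_n$ leaves $E$. Assumption~\ref{ass:grad} restates the second half of \eqref{KShyp} and will be relaxed in Section~\ref{sec:pd}.
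\end{remark}

We denote by $\Omega_0$ the intersection of the events in the two assumptions in force, so that $\PP[\Omega_0]\ge1-(\beta_1+\beta_2)$. In the proofs of Sections~\ref{sec:fw} and~\ref{sec:pd} we fix a realization of the estimators in $\Omega_0$. Constants may depend on $f$, $E$ and the stated parameters, but not on $D$ or on this realization.

\section{Convergence Analysis for Averaged Domains}\label{sec:fw}

All oracle outputs of an epoch receive the same weight. As a result, the fluctuations of the domains cancel exactly when tested against the fixed vector $g^\star$. What remains is tested against $\nabla f(w_k)-g^\star$. We show that this vector is small and, because of the shuffle, almost uncorrelated with the next domain.

\subsection{Convergence Analysis Tools}

\paragraph{Gradient Differences.}
Inequality \eqref{coco} can fail for a function defined only on a convex subset \cite{Drori}. The next lemma, proved in the appendix, is a substitute that needs only a finite curvature constant.

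\begin{lemma}\label{lem:grad}
If $C<\infty$, there are numbers $\ell_j\ge1$ with $\ell_j=\mathcal O(j+1)$ such that
\[
\nm{\nabla f(x)-\nabla f(y)}^2\le\ell_j\bigl(R_f(x,y)+2^{-j}\bigr)\qquad\text{for all } x,y\in E,\ j\in\NN_0.
\]
If $f$ is globally smooth, then $(\ell_j)$ can be chosen constant.
\end{lemma}

\paragraph{Sampling Without Replacement.}
Fix an epoch $j$ and $m=2^j$. Let $\Fc_k$ be generated by all draws used before its step $k$. Given $\Fc_k$, the index $\pi_k$ is uniform on $I_j\setminus\{\pi_0,\dots,\pi_{k-1}\}$.

\begin{lemma}\label{lem:shuffle}
Let $(y_i)_{i\in I_j}$ be fixed vectors with sum zero and $\nm{y_i}\le\Delta$. For $k<m$, let $d_k$ be an $\Fc_k$-measurable vector with $\EE\nm{d_k}^2\le S$. Then $M_l=\sum_{k<l}\ip{y_{\pi_k}}{d_k}$ satisfies $\EE|M_l|\le3\Delta\sqrt{mS}$ for all $l\le m$.
\end{lemma}
\begin{proof}
Put $\mu_k=\EE[y_{\pi_k}\mid\Fc_k]=(m-k)^{-1}\sum_{k'\ge k}y_{\pi_{k'}}$. Since the $y_i$ sum to zero, $\EE\ip{y_{\pi_k}}{y_{\pi_{k'}}}\le0$ for $k\ne k'$. Hence $\EE\nm{\mu_k}^2\le\Delta^2/(m-k)$, and the Cauchy-Schwarz inequality gives
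\[
\sum_{k<m}\EE|\ip{\mu_k}{d_k}|\le\Delta\sqrt S\sum_{k<m}(m-k)^{-1/2}\le2\Delta\sqrt{mS}.
\]
The terms $\ip{y_{\pi_k}-\mu_k}{d_k}$ are martingale differences with second moment at most $\Delta^2S$. Their partial sums therefore have expected absolute value at most $\Delta\sqrt{mS}$.
\end{proof}

\subsection{Intermediate Result for a Single Epoch}

Set $T_k=m/4+k$. The update of Algorithm~\ref{alg:fw} reads $T_{k+1}w_{k+1}=T_kw_k+s_k$. Thus all $w_k$ lie in $E$ and
\begin{equation}\label{zj}
z_j\in\tfrac15z_{j-1}+\tfrac45\bar D_j.
\end{equation}

\begin{proposition}\label{prop:fw}
Let Assumptions~\ref{ass:dom} and~\ref{ass:grad} hold, and suppose that $\alpha_j=9\Delta^2\ell_j2^{-j}/\xi_j$ is bounded in $j$. Then there are random variables $G_j\ge0$ and a constant $c$ such that, on $\Omega_0$ and for all $j\in\NN_0$,
\begin{equation}\label{rec}
e(z_j)\le\tfrac15e(z_{j-1})+\tfrac45(\xi_j+G_j)\qquad\text{and}\qquad \EE G_j\le c\sqrt{\alpha_j}\,\xi_j.
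\end{equation}
\end{proposition}
\begin{proof}
For every $u\in D_{\pi_k}$, the choice of $s_k$ and Assumption~\ref{ass:grad} give
\[
\ip{s_k-u}{\nabla f(w_k)}\le\ip{s_k-u}{\nabla f(w_k)-\nabla f_{\pi_k}(w_k)}\le\nu_j.
\]
We apply the definition of $C$ with $\lambda=1/T_{k+1}\le4/m$ and obtain
\begin{equation}\label{step}
T_{k+1}e(w_{k+1})\le T_ke(w_k)+\bigl[e(w_k)+\ip{u-w_k}{\nabla f(w_k)}\bigr]+\nu_j+\frac{2C}{m}.
\end{equation}
Let $\hat x$ minimize $f$ over $\bar D_j$. Write $\hat x=m^{-1}\sum_{i\in I_j}u_i$ with $u_i\in D_i$, and set $y_i=u_i-\hat x$. By convexity, $e(w_k)+\ip{\hat x-w_k}{\nabla f(w_k)}\le e(\hat x)=a_j$. Choosing $u=u_{\pi_k}$ in \eqref{step} therefore yields
\begin{equation}\label{step2}
T_{k+1}e(w_{k+1})\le T_ke(w_k)+a_j+\nu_j+\frac{2C}{m}+\ip{y_{\pi_k}}{g^\star}+\ip{y_{\pi_k}}{d_k},
\end{equation}
where $d_k=\nabla f(w_k)-g^\star$. Let $M_l$ be as in Lemma~\ref{lem:shuffle}. We sum \eqref{step2} over $k<m$, use $\sum_iy_i=0$, and divide by $T_m=5m/4$. This proves the first claim with $G_j=(2C+|M_m|)/m$.

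To estimate $M_m$ we must control $d_k$ inside the epoch, where the terms $\ip{y_{\pi_k}}{g^\star}$ have not yet cancelled. For this purpose we pass to
\[
R(x)=R_f(x,x^\star)=e(x)-\ip{x-x^\star}{g^\star}\ge0.
\]
Define $\omega_i=a_j+\max_{s\in D_i}\ip{y_i+x^\star-s}{g^\star}$. The choice $s=u_i$ shows that $\omega_i\ge R(\hat x)\ge0$. Moreover $\sum_i\omega_i=m(a_j+b_j)\le2m\kappa_j$. Subtracting the identity
\[
T_{k+1}\ip{w_{k+1}-x^\star}{g^\star}=T_k\ip{w_k-x^\star}{g^\star}+\ip{s_k-x^\star}{g^\star}
\]
from \eqref{step2} gives
\[
T_{k+1}R(w_{k+1})\le T_kR(w_k)+\omega_{\pi_k}+\nu_j+\frac{2C}{m}+\ip{y_{\pi_k}}{d_k}.
\]
As the $\omega_i$ are nonnegative, each partial sum is at most their total. Consequently
\begin{equation}\label{inside}
T_lR(w_l)\le\frac m4R(z_{j-1})+2m\xi_j+2C+|M_l|\qquad\text{for all } l\le m.
\end{equation}

Now put
\[
S_j=\max_{k<m}\EE\nm{d_k}^2,\qquad \Gamma_j=\frac{3\Delta\sqrt{S_j/m}}{\xi_j},\qquad \rho_j=\frac{\EE R(z_j)}{\xi_j}.
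\]
Lemma~\ref{lem:shuffle} states that $\EE|M_l|\le m\xi_j\Gamma_j$. By \eqref{xi} there is a constant $c_0$ with $8+(8C+1)2^{-j}/\xi_j\le c_0$ for all $j$. We take expectations in \eqref{inside}. Using first $T_l\ge m/4$ together with Lemma~\ref{lem:grad}, and then $l=m$, we find
\[
\Gamma_j^2\le\alpha_j(2\rho_{j-1}+c_0+4\Gamma_j)\qquad\text{and}\qquad \rho_j\le\tfrac25\rho_{j-1}+c_0+\Gamma_j.
\]
The first inequality implies $\Gamma_j\le4\alpha_j+\sqrt{\alpha_j(2\rho_{j-1}+c_0)}$. Since $(\alpha_j)$ is bounded, the second one then gives $\rho_j\le\frac12\rho_{j-1}+c'$ for a constant $c'$. Because $\rho_{-1}\le2L\Delta/\xi_0$, the sequence $(\rho_j)$ is bounded by a constant, and so $\Gamma_j=\mathcal O(\sqrt{\alpha_j})$. Finally, $\EE G_j/\xi_j\le2C2^{-j}/\xi_j+\Gamma_j$, and the first summand is $\mathcal O(\alpha_j)$ since $\ell_j\ge1$.
\end{proof}

\subsection{Convergence of Algorithm~\ref*{alg:fw}}

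\begin{theorem}[Convergence Rate for Averaged Domains]\label{thm:fw}
Let Assumptions~\ref{ass:dom} and~\ref{ass:grad} hold, and let $\Xb$ be generated by Algorithm~\ref{alg:fw}.
\begin{enumerate}
\item[(i)] If $r<1$, then for all $\theta,\delta\in(0,1)$ there are constants $A,B\ge0$ such that
\begin{equation}\label{main}
\PP\bigl[-A\lambda_n^{r_1}-\tau_1\le f(\Xb_n)-\Popt\le B\lambda_n^r+(1+\theta)(\tau_1+\tau_2)\ \text{ for all } n\in\NN\bigr]\ge1-(\beta_1+\beta_2+\delta).
\end{equation}
\item[(ii)] If $f$ is globally smooth, then for every $r\le1$ there is a constant $B$ such that, on $\Omega_0$,
\begin{equation}\label{mean}
\EE|f(\Xb_n)-\Popt|\le B(\lambda_n^r+\tau_1+\tau_2)\qquad\text{for all } n\in\NN.
\end{equation}
\item[(iii)] If Assumption~\ref{ass:dom} holds in the stronger form $L\,d_H(\Db_i,D)\le\kappa_j$ for all $j$ and $i\in I_j$, then \eqref{main} holds for every $r\le1$ with $\theta=\delta=0$.
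\end{enumerate}
\end{theorem}
\begin{proof}
For $n\in I_{j+2}$ we have $x_n=z_j$ and $2^{-j}\le5\lambda_n$. It therefore suffices to bound $e(z_j)$ in terms of $2^{-j}$. Any fixed number of initial iterates can be absorbed into $A$ and $B$, since $|e|\le L\Delta$.

By \eqref{zj}, $\ip{z_j-x^\star}{g^\star}\ge\frac15\ip{z_{j-1}-x^\star}{g^\star}-\frac45\kappa_j$. We unroll this inequality and use convexity and $\frac45\sum_{l\ge0}(2/5)^l=\frac43$. For every outcome of the shuffles,
\begin{equation}\label{lower}
e(z_j)\ge\ip{z_j-x^\star}{g^\star}\ge-5^{-j-1}L\Delta-\tfrac43\gamma_12^{-jr_1}-\tau_1.
\end{equation}

For (i), Lemma~\ref{lem:grad} and \eqref{xi} give $\alpha_j=\mathcal O((j+1)2^{-j(1-r)})$. Hence Proposition~\ref{prop:fw} applies, and there is a deterministic $j_1$ with $c\sum_{j\ge j_1}\sqrt{\alpha_j}\le\theta\delta$. By Markov's inequality and a union bound, with probability at least $1-\delta$ over the shuffles we have $G_j\le\theta\xi_j$ for all $j\ge j_1$. On this event \eqref{rec} yields
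\[
e(z_j)\le5^{j_1-j-1}L\Delta+(1+\theta)\Bigl(\tfrac43(\gamma_1+\gamma_2)2^{-jr}+\tau_1+\tau_2\Bigr)\qquad\text{for all } j\ge j_1.
\]
Together with \eqref{lower} and $\PP[\Omega_0]\ge1-(\beta_1+\beta_2)$, this proves \eqref{main}.

For (ii), the sequence $(\ell_j)$ is constant, so $(\alpha_j)$ is bounded and $\EE G_j=\mathcal O(\xi_j)$. We take positive parts and expectations in \eqref{rec}. By \eqref{xi}, the positive part of $e(z_j)$ has expectation $\mathcal O(\xi_j)$. The negative part is bounded by \eqref{lower}.

For (iii), let $u$ in \eqref{step} be the point of $D_{\pi_k}$ nearest to $x^\star$. The bracket in \eqref{step} is then at most $e(u)\le\kappa_j$. So the first inequality in \eqref{rec} holds with $G_j=2C2^{-j}$ for every ordering, and we unroll it as before.
\end{proof}

\begin{remark}
Assumption~\ref{ass:dom} controls objective values and does not force $\bar D_j$ to be close to $D$. When $\bar D_j$ is close to $D$, approximate feasibility follows as well: \eqref{zj} gives $h(z_j,D)\le\frac15h(z_{j-1},D)+\frac45d_H(\bar D_j,D)$.
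\end{remark}

\section{Extension to Averaged Objectives}\label{sec:pd}

Shuffling alone does not average out errors in the objective. Take $D_n=D=[-1,1]$, $f(x)=x$ and $f_n(x)=(1+2(-1)^n)x$. Then $\bar f_j=f$ for all $j\ge1$. Yet the LMO returns $1$ and $-1$ equally often, so both \eqref{KSalg} and Algorithm~\ref{alg:fw} converge to $0$, whereas $x^\star=-1$. We therefore separate the direction passed to the LMO from the current gradient.

\subsection{A Primal-Dual Epoch}

Let $W\supseteq E$ be a known closed convex set on which all $f_n$ are convex and $C^1$, and let $\Pi_W$ be the projection onto $W$. If the estimators are defined on all of $H$, one can take $W=H$ and no projection occurs. We never project onto $D$ or its estimators.

\begin{assumption}\label{ass:val}
There are deterministic numbers $\Lambda_j>0$ such that, with probability at least $1-\beta_2$ and for all $j\in\NN_0$,
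\begin{gather}
\max_E(\bar f_j-f)-\min_E(\bar f_j-f)\le\nu_j,\label{osc}\\
2^{-j}\sum_{i\in I_j}\nm{\nabla f_i(x)-\nabla f_i(y)}^2\le\Lambda_j\bigl(R_{\bar f_j}(x,y)+\xi_j\bigr)\qquad\text{for all } x\in W,\ y\in E.\label{reg}
\end{gather}
\end{assumption}

Only \eqref{osc} relates the estimators to $f$. Condition \eqref{reg} is a relaxed form of smoothness. Section~\ref{sec:comments} gives sufficient conditions and shows that Assumption~\ref{ass:val} is weaker than Assumption~\ref{ass:grad}.

\begin{algorithm}[Shuffled Recursive Primal-Dual Algorithm]\label{alg:pd}
Choose $z_{-1}=x_0\in E$ and parameters $K_j>0$. For each $j\in\NN_0$, set $m=2^j$ and $K=K_j$ and run the following epoch.
\begin{enumerate}
\item Store $q_i=\nabla f_i(z_{j-1})$ for $i\in I_j$. Set $w_0=z_{j-1}$ and $p_0=m^{-1}\sum_iq_i$.
\item Draw a uniformly random ordering $\pi_0,\dots,\pi_{m-1}$ of $I_j$ and independent uniform indices $i_0,\dots,i_{m-1}\in I_j$.
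\item For $k=0,\dots,m-1$, compute
\begin{align*}
s_k&\in\argmin\{\ip{s}{p_k}:s\in D_{\pi_k}\}, & v_k&=\nabla f_{i_k}(w_k)-q_{i_k}+p_0,\\
p_{k+1}&=p_k+\frac Km(s_k-w_k), & w_{k+1}&=\Pi_W\Bigl(w_k-\frac{v_k-p_k}{8K}\Bigr).
\end{align*}
\item Set $z_j=m^{-1}\sum_ks_k\in\bar D_j$.
\end{enumerate}
\end{algorithm}

An epoch uses $2m$ gradient evaluations and $m$ LMO calls. It thus fits the schedule of Algorithm~\ref{alg:fw}, with at most one call of each kind per time step, and we report $x_n$ in the same way. In this section we write
\[
G_j=\bar f_j(z_j)-\min\{\bar f_j(x):x\in\bar D_j\}\ge0.
\]

\begin{proposition}\label{prop:pd}
Let Assumptions~\ref{ass:dom} and~\ref{ass:val} hold and let $K_j\ge\Lambda_j$. On $\Omega_0$, let $\hat x$ minimize $\bar f_j$ over $\bar D_j$ and put $Q=2^{-j}\sum_{i\in I_j}\nm{\nabla f_i(z_{j-1})-\nabla f_i(\hat x)}^2$. Then, conditionally on the earlier epochs,
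\[
\EE G_j\le\frac{11Q+3\Lambda_j\xi_j}{K_j}+250K_j\Delta^22^{-j}.
\]
\end{proposition}
\begin{proof}
We drop the index $j$ and condition on the earlier epochs throughout. Put $\hat g=\nabla\bar f(\hat x)$ and $R(x)=R_{\bar f}(x,\hat x)$. Write $\hat x=m^{-1}\sum_iu_i$ with $u_i\in D_i$, and set $y_i=u_i-\hat x$. Since $\hat x$ minimizes $\ip{\cdot}{\hat g}$ over $\bar D$, each $u_i$ minimizes it over $D_i$. Hence $t_k=\ip{s_k-u_{\pi_k}}{\hat g}\ge0$. With $d_k=p_k-\hat g$, the choice of $s_k$ gives
\begin{equation}\label{lmo}
\ip{s_k-\hat x}{d_k}\le-t_k+\ip{y_{\pi_k}}{d_k}.
\end{equation}

Consider the potential
\[
V_k=4K\nm{w_k-\hat x}^2+\frac m{2K}\nm{d_k}^2.
\]
We use that $\Pi_W$ is nonexpansive and expand both squares. The terms $\pm\ip{w_k}{d_k}$ cancel, which leaves
\[
V_{k+1}\le V_k-\ip{w_k-\hat x}{v_k-\hat g}+\ip{s_k-\hat x}{d_k}+\frac{\nm{v_k-p_k}^2}{16K}+\frac K{2m}\nm{s_k-w_k}^2.
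\]
Since $\nm{s_k-\hat x}\le\Delta$, the last two terms sum to at most
\[
\frac{\nm{v_k-\hat g}^2}{8K}+\frac{\nm{d_k}^2}{8K}+\frac Km\nm{w_k-\hat x}^2+\frac{K\Delta^2}{m}=\frac{\nm{v_k-\hat g}^2}{8K}+\frac{V_k}{4m}+\frac{K\Delta^2}{m}.
\]
Given $\Fc_k$, the vector $v_k$ has mean $\nabla\bar f(w_k)$, and $\ip{w_k-\hat x}{\nabla\bar f(w_k)-\hat g}\ge R(w_k)$ by convexity. Furthermore,
\[
v_k-\hat g=\bigl[\nabla f_{i_k}(w_k)-\nabla f_{i_k}(\hat x)\bigr]-\bigl[q_{i_k}-\nabla f_{i_k}(\hat x)-d_0\bigr].
\]
The vectors $q_i-\nabla f_i(\hat x)$ have mean $d_0$ and mean square $Q$. Thus $\nm{d_0}^2\le Q$, and \eqref{reg} gives
\[
\EE[\nm{v_k-\hat g}^2\mid\Fc_k]\le2\Lambda(R(w_k)+\xi)+2Q.
\]
Combining these estimates with \eqref{lmo} and $\Lambda\le K$, we arrive at
\begin{equation}\label{pot}
\EE\Bigl[V_{k+1}+\tfrac34R(w_k)+t_k\Bigr]\le\Bigl(1+\frac1{4m}\Bigr)\EE V_k+\frac{Q+\Lambda\xi}{4K}+\frac{K\Delta^2}m+\EE\ip{y_{\pi_k}}{d_k}.
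\end{equation}

Let $U_l=V_l+\sum_{k<l}(\frac34R(w_k)+t_k)$ and $U=\max_{l\le m}\EE U_l$. This number is finite, as the epoch has finitely many outcomes. We have $\EE V_k\le U$, and so Lemma~\ref{lem:shuffle} applies with $S=2KU/m$. Summing \eqref{pot} gives
\[
U\le V_0+\frac U4+\frac{m(Q+\Lambda\xi)}{4K}+K\Delta^2+3\Delta\sqrt{2KU}.
\]
Here $3\Delta\sqrt{2KU}\le U/4+18K\Delta^2$ and $V_0\le4K\Delta^2+mQ/(2K)$. Therefore
\begin{equation}\label{U}
\frac Um\le\frac{46K\Delta^2}m+\frac{3Q+\Lambda\xi}{2K}.
\end{equation}

It remains to pass to the output $z$. Let $\bar w=m^{-1}\sum_{k<m}w_k$, so that $z-\bar w=(d_m-d_0)/K$. By convexity of $R$ and Young's inequality,
\[
R(z)\le R(\bar w)+\frac{\nm{\nabla\bar f(z)-\hat g}^2}{4K}+\frac{\nm{d_m-d_0}^2}K\le\frac1m\sum_{k<m}R(w_k)+\frac{R(z)}4+\frac{\Lambda\xi}{4K}+\frac{4V_m}m+\frac{2Q}K,
\]
where the second step uses Jensen's inequality and \eqref{reg}. Each domain is used exactly once, so $G=R(z)+\ip{z-\hat x}{\hat g}=R(z)+m^{-1}\sum_kt_k$. It follows that
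\[
\tfrac34G\le\frac{4U_m}m+\frac{8Q+\Lambda\xi}{4K}.
\]
Taking expectations and inserting \eqref{U} completes the proof.
\end{proof}

\subsection{Convergence of Algorithm~\ref*{alg:pd}}

\begin{theorem}[Convergence Rate for Averaged Domains and Objectives]\label{thm:pd}
Let Assumptions~\ref{ass:dom} and~\ref{ass:val} hold, and let $\Xb$ be generated by Algorithm~\ref{alg:pd}.
\begin{enumerate}
\item[(i)] If $\sum_j(\Lambda_j/K_j+K_j2^{-j(1-r)})<\infty$, then for all $\theta,\delta\in(0,1)$ there are $A,B\ge0$ such that \eqref{main} holds. In particular, the choice $K_j=(j+1)^3$ works whenever $r<1$ and $\Lambda_j=\mathcal O(j+1)$.
\item[(ii)] If $K_j=K\ge100\sup_l\Lambda_l$ for all $j$, then \eqref{mean} holds for every $r\le1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $x\in\bar D_j$ and $G=\bar f_j(x)-\min_{\bar D_j}\bar f_j$. By \eqref{osc}, $f(x)-\min_{\bar D_j}f\le G+\nu_j$. Assumption~\ref{ass:dom} now gives
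\begin{equation}\label{transfer}
-\kappa_j\le\ip{x-x^\star}{g^\star}\le e(x)\le G+\xi_j,\qquad\text{and hence}\qquad R_f(x,x^\star)\le G+2\xi_j.
\end{equation}

We next bound the quantity $Q$ of Proposition~\ref{prop:pd}. Let $y$ minimize $\psi=\bar f_j-\ip{\cdot}{g^\star}$ over $E$. For $x\in E$, first-order optimality of $y$ and \eqref{osc} imply
\[
R_{\bar f_j}(x,y)=R_\psi(x,y)\le\psi(x)-\psi(y)\le R_f(x,x^\star)-R_f(y,x^\star)+\nu_j\le R_f(x,x^\star)+\xi_j.
\]
Let $j\ge1$. We apply \eqref{reg} to the pairs $(z_{j-1},y)$ and $(\hat x,y)$. Then we use \eqref{transfer} for the blocks $j-1$ and $j$, together with \eqref{xi}. This gives
\[
Q\le2\Lambda_j\bigl(R_f(z_{j-1},x^\star)+R_f(\hat x,x^\star)+4\xi_j\bigr)\le2\Lambda_j(G_{j-1}+10\xi_j).
\]

In both (i) and (ii) there is a deterministic $j_0\ge1$ with $\Lambda_j/K_j\le1/100$ for all $j\ge j_0$. For these $j$, Proposition~\ref{prop:pd} and \eqref{xi} yield
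\[
\frac{\EE G_j}{\xi_j}\le\frac12\,\frac{\EE G_{j-1}}{\xi_{j-1}}+223\,\frac{\Lambda_j}{K_j}+\frac{250\Delta^2}{\min\{\gamma_1,\gamma_2\}}K_j2^{-j(1-r)}.
\]
The recursion starts from $G_{j_0-1}\le L\Delta+\nu_0$, which follows from \eqref{osc}.

In case (i), $\EE G_j/\xi_j$ is therefore dominated by a deterministic summable sequence. As in the proof of Theorem~\ref{thm:fw}, there is a deterministic $j_1$ such that, with probability at least $1-\delta$ over the draws, $G_j\le\theta\xi_j$ for all $j\ge j_1$. Then \eqref{transfer} gives $-\kappa_j\le e(z_j)\le(1+\theta)\xi_j$ for $j\ge j_1$, which implies \eqref{main}. In case (ii), $\EE G_j/\xi_j$ is bounded, and \eqref{transfer} implies \eqref{mean}.
\end{proof}

\subsection{Comments on the Assumptions}\label{sec:comments}

The following lemma, proved in the appendix, covers the setting of \cite{KS} and three others.

\begin{lemma}\label{lem:suff}\leavevmode
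\begin{enumerate}
\item[(a)] Assumption~\ref{ass:grad} implies Assumption~\ref{ass:val} with $W=E$ and $\Lambda_j=\mathcal O(j+1)$.
\item[(b)] If all $f_i$ are globally $L_\nabla$-smooth, then \eqref{reg} holds with $W=H$ and $\Lambda_j=2L_\nabla$.
\item[(c)] Let $f$ be globally smooth and $\rho>0$. Suppose that for all $j$ and $i\in I_j$ the function $f_i$ is convex and $C^1$ on $E+\BB(0,\rho)$, with $|f_i-f|\le\nu_j/2$ there. Then \eqref{osc} and \eqref{reg} hold with $W=E$ and constant $\Lambda_j$.
\item[(d)] If $\nm{\nabla f_i}\le L'$ on $W$ for all $i$, then \eqref{reg} holds with $\Lambda_j=4L'^2/\xi_j$. In this case $K_j=2^{j/2}$ is admissible in Theorem~\ref{thm:pd}(i) for every $r<1/2$.
\end{enumerate}
\end{lemma}

In (b) the individual estimators may be far from $f$. In (c) they need not have Lipschitz gradients, and in (d) neither does $f$.

\section{Sharpness and Examples}\label{sec:ex}

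\subsection{The Effect of the Order}

Suppose that $f$ is known, that $D_k\subseteq E$ for all $k$, and that for some $r\in(0,1]$
\begin{equation}\label{prefix}
d_H\Bigl(\frac1n\sum_{k=1}^nD_k,\,D\Bigr)\le c\,n^{-r}\qquad\text{for all } n\in\NN.
\end{equation}
The functions
\[
\zeta_k(g)=\min_{s\in D_k}\ip{s}{g}-\min_{s\in D}\ip{s}{g}
\]
are positively homogeneous and $\Delta$-Lipschitz. The Hausdorff distance of compact convex sets is the uniform distance of their support functions on the unit sphere. Thus \eqref{prefix} says that $|\sum_{k\le n}\zeta_k(g)|\le cn^{1-r}\nm g$ for all $g$. Taking differences gives $d_H(\bar D_j,D)\le3c\,2^{-jr}$, so Assumption~\ref{ass:dom} holds with $r_1=r$ and $\tau_1=0$. For globally smooth $f$, Algorithm~\ref{alg:fw} then has expected error $\mathcal O(n^{-r})$, uniformly over $D$ and $(D_k)$. The original recursion attains only half this exponent.

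\begin{theorem}[Exact Rate Without Shuffling]\label{thm:order}
Let $(x_n)$ be generated by \eqref{KSalg} with $f_n=f$ and $x_0\in E$.
\begin{enumerate}
\item[(i)] If $\nabla f$ is $L_\nabla$-Lipschitz on $E$ and \eqref{prefix} holds, then $|f(x_n)-\Popt|=\mathcal O(n^{-r/2})$.
\item[(ii)] Let $E=[-1,1]^2$ and $f(y,t)=t+y^2/2$. For every sufficiently large $n$ there are $D$ and $(D_k)$ in $E$ that satisfy \eqref{prefix} with $c=1$ and for which $f(x_n)-\Popt\ge n^{-r/2}/20$.
\end{enumerate}
\end{theorem}
\begin{proof}
In this proof let $T_k=k(k+1)/2$, so that $T_kx_k=T_{k-1}x_{k-1}+ks_k$.

For (i), smoothness and convexity give
\[
T_ke(x_k)\le T_{k-1}e(x_{k-1})+k\,\zeta_k(\nabla f(x_{k-1}))+L_\nabla\Delta^2.
\]
Together with $e(x_n)\ge\ip{x_n-x^\star}{g^\star}$, this yields
\[
\sum_{k=1}^n\zeta_k(kg^\star)\le T_ne(x_n)\le\sum_{k=1}^n\zeta_k\bigl(k\nabla f(x_{k-1})\bigr)+nL_\nabla\Delta^2.
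\]
In both sums the arguments of $\zeta_k$ have norm at most $nL$, and consecutive arguments differ by at most $L+2L_\nabla\Delta$. Split $\{1,\dots,n\}$ into $\lceil n/N\rceil$ intervals of length at most $N$, and freeze the argument on each interval. Each sum is then bounded in absolute value by
\[
\lceil n/N\rceil\cdot2cn^{1-r}\cdot nL+nN\Delta(L+2L_\nabla\Delta).
\]
For $N=\lceil n^{1-r/2}\rceil$ this is $\mathcal O(n^{2-r/2})$, which proves (i).

For (ii), put $a=n^{-r/2}/10$ and $N=\lceil4n^{1-r/2}\rceil$. Define the segments $D^\pm=\{(y,\pm ay):|y|\le1\}$ and set $D=\frac12(D^++D^-)$. This is the rhombus with vertices $(\pm1,0)$ and $(0,\pm a)$, so $\Popt=-a$. Let $D_k=D$ for $k\le n/2$ and for $k>n$. In between, let $D_k$ alternate between $D^+$ and $D^-$ in runs of length $N$, the last of which may be shorter.

The functions $\zeta_k$ belonging to $D^+$ and $D^-$ are negatives of each other and are bounded by $a$ on the unit sphere. The $k$th running average is therefore equal to $D$ for $k\le n/2$, and within $aN/k$ of $D$ afterwards. Since $aN\le n^{1-r}/2\le k^{1-r}$ for $k>n/2$, condition \eqref{prefix} holds with $c=1$.

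Write $x_k=(y_k,t_k)$ and $Y_k=T_ky_k$, and let $\sigma_k$ be the first coordinate of $s_k$. Then $Y_0=0$ and $Y_k=Y_{k-1}+k\sigma_k$. If $|y_{k-1}|\le a$, then $|Y_k|\le aT_{k-1}+k$. If $|y_{k-1}|>a$, the LMO of each of the three sets returns $\sigma_k=-\operatorname{sign}(y_{k-1})$, and so $|Y_k|\le\max\{|Y_{k-1}|,k\}$. By induction, $|Y_k|\le aT_k+k$ for all $k$.

During a run, the increment of $T_kt_k$ equals $\pm a$ times the increment of $Y_k$. It is thus at most $2a(aT_n+n)$ in absolute value. There are at most $n^{r/2}/4+1$ runs, and the steps $k\le n/2$ contribute at least $-aT_{\lfloor n/2\rfloor}$. Hence
\[
t_n\ge-a\Bigl[\frac{T_{\lfloor n/2\rfloor}}{T_n}+2\Bigl(\frac{n^{r/2}}4+1\Bigr)\Bigl(a+\frac2n\Bigr)\Bigr].
\]
The bracket tends to $\frac14+\frac1{20}$. For large $n$ we conclude that $f(x_n)-\Popt\ge t_n+a\ge a/2$.
\end{proof}

\begin{remark}\label{rem:minimax}
The exponent $r$ in Theorems~\ref{thm:fw} and~\ref{thm:pd} is optimal, even under \eqref{KShyp} and for randomized algorithms that know the first $n$ estimators completely. Let $E=[-1,1]$ and let all estimators after the $n$th be exact. First take $f(x)=x$, $D=[\pm\lambda_n^{r_1},1]$ and $D_k=[0,1]$ for $k\le n$. The two signs produce the same data, and the two absolute errors of any point add up to at least $2\lambda_n^{r_1}$. Second, take $D=E$, $f(x)=\pm\lambda_n^{r_2}x$ and $f_k=0$ for $k\le n$. Now the two errors add up to $2\lambda_n^{r_2}$.
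\end{remark}

\subsection{Examples}

We compare our guarantees with \eqref{KSbound} on the same estimators. In the second and third example, $f$ is known and $C<\infty$.

\paragraph{Periodic Data.}
Let $(D_n,f_n)$ have period $P$, with globally smooth $f_n$, and let $D$ and $f$ be the averages over one period. The period need not be known. Unless the domains and the gradients are all identical, \eqref{KShyp} forces $\eta_1+\eta_2>0$, and \eqref{KSbound} does not give convergence. On the other hand, $d_H(\bar D_j,D)\le P\Delta2^{-j}$ and $\max_E|\bar f_j-f|=\mathcal O(2^{-j})$. By Lemma~\ref{lem:suff}(b) and Theorem~\ref{thm:pd}(ii), Algorithm~\ref{alg:pd} has expected error $\mathcal O(1/n)$.

\paragraph{Unbiased Domain Estimators.}
Let the sets $\Db_n\subseteq E$ be independent, with expected support function equal to that of $D$. Suppose that $d_H(\Db_n,D)\le cn^{-\alpha}$ for some $\alpha\in[0,1/2]$. Then \eqref{KSbound} gives the exponent $\alpha$. For a unit vector $g$, Hoeffding's inequality shows that the mean of $\zeta_i(g)$ over $I_j$ exceeds $c'2^{-jr_1}$ in absolute value with probability at most $2\exp(-c'^22^{j(1+2\alpha-2r_1)}/(2c^2))$. We take a union bound over $j$ and over a $2^{-j}$-net of the sphere, and choose $c'$ large. This verifies Assumption~\ref{ass:dom} with $\tau_1=0$ and any $\beta_1>0$, for every $r_1<\alpha+1/2$.

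\paragraph{Convex Hull Estimators.}
Let $D=[0,1]^d$ and let $\Db_n$ be the convex hull of the first $n$ points of an independent uniform sample, as in \cite[Section 5.1]{KS} for $d=1$. The distance from a corner to $\Db_n$ is of order $n^{-1/d}$, so \eqref{KShyp} with $\eta_1=0$ requires $r_1\le1/d$.

Suppose that exactly $k\ge1$ constraints are active at $x^\star$, say $x^\star=(0,y^\star)$ with $y^\star\in(0,1)^{d-k}$. For $t\le1$, the coordinate hyperplanes through $y^\star$ cut $[0,t]^k\times[0,1]^{d-k}$ into $2^{d-k}$ boxes of volume at least $vt^k$, where $v>0$ depends only on $y^\star$. If each box contains a sample, then $h(x^\star,\Db_n)\le\sqrt k\,t$. This fails with probability at most $2^d\exp(-nvt^k)$. Since $D_{2^j}\subseteq\bar D_j\subseteq D$, we have $b_j\le0$ and $a_j\le L\,h(x^\star,D_{2^j})$. A union bound over $j$ gives Assumption~\ref{ass:dom} with $\tau_1=0$ for every $r_1<1/k$. The exponent is thus governed by the number of active constraints instead of the dimension.

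\paragraph{Values Versus Gradients.}
Let $D_n=D=E=[-1,1]$, $f(x)=x^2/2$ and $f_n(x)=f(x)+n^{-2\alpha}\cos(n^\alpha x)$ with $\alpha\in(0,1/2]$. Each $f_n$ is globally $2$-smooth. Its gradient error is of order $n^{-\alpha}$, so \eqref{KSbound} gives the exponent $\alpha$. Assumption~\ref{ass:val} holds with $r_2=2\alpha$, so Theorem~\ref{thm:pd} gives the exponent $2\alpha$.

\appendix
\section{Additional Proofs}

\subsection{Proofs of Section~\ref*{sec:fw}}

\begin{proof}[Proof of Lemma~\ref{lem:grad}]
The last claim follows from \eqref{coco}. For the first, choose a ball $\BB(o,2\rho)\subseteq E$ with $\rho>0$ and put $\mu=C/\rho^2$. By continuity we may assume that $x$ and $y$ are interior points of $E$. Let $\varphi$ be the convolution of $f$ with a smooth probability density supported in a small ball around the origin. We take the radius of this ball smaller than $\rho$ and smaller than the distance from the segment $[x,y]$ to the boundary of $E$.

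Let $z\in[x,y]$ and $s\in\BB(o,\rho)$. For $v$ in the support of the density, both $z-v$ and $s-v$ lie in $E$. Averaging the curvature bound over $v$ gives $0\le R_\varphi(z+\lambda(s-z),z)\le C\lambda^2/2$. Letting $\lambda\to0$, we obtain $\ip{s-z}{\nabla^2\varphi(z)(s-z)}\le C$. We add this inequality for $s=o+\rho u$ and $s=o-\rho u$, where $u$ is a unit vector. As the Hessian is positive semidefinite, it follows that $0\preceq\nabla^2\varphi(z)\preceq\mu I$.

Set $\chi(t)=\ip{x-y}{\nabla^2\varphi(y+t(x-y))(x-y)}\in[0,\mu\Delta^2]$. Then
\[
R_\varphi(x,y)=\int_0^1(1-t)\chi(t)\,dt\qquad\text{and}\qquad \nm{\nabla\varphi(x)-\nabla\varphi(y)}\le\int_0^1\sqrt{\mu\chi(t)}\,dt.
\]
The Cauchy-Schwarz inequality with the weight $1-t+2^{-j}$ gives
\[
\nm{\nabla\varphi(x)-\nabla\varphi(y)}^2\le\mu\log(1+2^j)\bigl(R_\varphi(x,y)+\mu\Delta^22^{-j}\bigr).
\]
As the support of the density shrinks, $\varphi\to f$ and $\nabla\varphi\to\nabla f$ at $x$ and $y$. The claim follows with $\ell_j=(j+1)\max\{1,\mu,\mu^2\Delta^2\}$.
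\end{proof}

\subsection{Proofs of Section~\ref*{sec:pd}}

\begin{proof}[Proof of Lemma~\ref{lem:suff}]
For (a), the function $\bar f_j-f$ has gradient norm at most $\nu_j/\Delta$ on $E$. This gives \eqref{osc} and $R_f\le R_{\bar f_j}+2\nu_j$. For $i\in I_j$, Lemma~\ref{lem:grad} then yields
\[
\nm{\nabla f_i(x)-\nabla f_i(y)}^2\le2\ell_j\bigl(R_{\bar f_j}(x,y)+2\nu_j+2^{-j}\bigr)+\frac{8\nu_j^2}{\Delta^2}.
\]
Since $\nu_j$, $\nu_j^2$ and $2^{-j}$ are all $\mathcal O(\xi_j)$, we obtain \eqref{reg} with $\Lambda_j=\mathcal O(\ell_j)$.

Part (b) follows by averaging \eqref{coco} over the block.

For (c), let $L_\nabla>0$ be a smoothness constant of $f$. The functions $f_i$ are convex and uniformly bounded on $E+\BB(0,\rho)$, so their gradients are uniformly bounded on $E$. Hence there is a constant $\mu\ge2L_\nabla$ such that $d=\nabla f_i(x)-\nabla f_i(y)$ satisfies $\nm d\le\mu\rho$ for all $i$ and all $x,y\in E$. Let $i\in I_j$ and $v=-d/\mu$. Since $R_{f_i}(x-v,x)\ge0$,
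\[
R_{f_i}(x+v,x)\le f_i(x+v)+f_i(x-v)-2f_i(x)\le L_\nabla\nm v^2+2\nu_j.
\]
Therefore
\[
0\le R_{f_i}(x+v,y)=R_{f_i}(x,y)+\ip{v}{d}+R_{f_i}(x+v,x)\le R_{f_i}(x,y)-\frac{\nm d^2}{2\mu}+2\nu_j.
\]
Averaging over $i\in I_j$ gives \eqref{reg} with $\Lambda_j=4\mu$. Condition \eqref{osc} is immediate.

For (d), the left-hand side of \eqref{reg} is at most $4L'^2=\Lambda_j\xi_j$. By \eqref{xi}, both $\Lambda_j/K_j$ and $K_j2^{-j(1-r)}$ are $\mathcal O(2^{-j(1/2-r)})$, which is summable for $r<1/2$.
\end{proof}

\end{document}
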